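\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\usage}[1]{\par\noindent\textbf{Usage note.} #1}

\title{Uniform Consistency of Diffusion Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
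\maketitle

\begin{abstract}
Diffusion Monte Carlo approximates a ground state by $N$ walkers that are alternately moved at random and resampled with weights $e^{-U}$. Caffarel, Del Moral and de Montella conjectured that, for a well centered at the origin, the method converges uniformly in time if and only if the free motion of the walkers is stable. We settle the conjecture for coupled harmonic oscillators: stability is sufficient, but it is not necessary. The error is $O(N^{-1/2})$ at all times when the drift matrix has spectral radius below one, and the walkers escape to infinity when the radius exceeds one. At radius one both outcomes occur, and in the generic cases the sign of an explicit index decides between them. We also treat the classical algorithm, whose walkers are unguided random walks. For potentials that are regular at infinity, it converges uniformly in time exactly when $e^{-tU}$ is integrable for some $t>0$. In all the convergent cases the bias is $O(N^{-1})$ uniformly in time, and we identify its leading term at equilibrium. The proofs adapt a lower-tail argument recently used for softmax attention on noncompact laws.
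\end{abstract}

\section{Introduction}

Diffusion Monte Carlo (DMC) computes the ground state of a Schr\"odinger operator with a population of random walkers. The walkers move independently, and after each move they are resampled with weights that favor low potential energy. The ground state appears only in the long-time limit, so a simulation fixes the population size $N$, runs for many steps, and averages. To justify this procedure one needs the sampling error to be small uniformly in time.

On an unbounded space this can fail. A finite population eventually fluctuates out of the potential well, and it may never come back. Caffarel, Del Moral and de Montella \cite{CDM} proved time-uniform bounds for a class of stable free motions and found unstable ones for which DMC diverges. For wells centered at the origin, they conjectured that stability of the free motion is necessary and sufficient for uniform convergence. The walkers of the classical algorithm perform a random walk, which is not stable. The conjecture therefore predicts that this algorithm fails even for the quantum harmonic oscillator.

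We show that, for harmonic oscillators, the conjecture is correct when the drift matrix has spectral radius different from one and false at radius one. Selection alone can confine a population of random walkers, and logarithmic growth of the potential is the threshold for it to do so. Our starting point is that the resampling weights are a softmax of the negative energies. This lets us adapt the way Baptista, Calvello, Chen, Stuart and Vaes \cite{MNM} control softmax attention on unbounded inputs.

\subsection{Literature Review}

We first describe the algorithm's background, then the softmax estimate that we build on, and finally the closest convergence results.

\subsubsection{Diffusion Monte Carlo with a Fixed Population}

The unguided random-walk method was brought to quantum chemistry by Anderson \cite{Anderson}. The version with a fixed number of walkers, also called stochastic reconfiguration, is developed in \cite{Hetherington,ACK}. Controlling the population introduces a bias, expected to be of order $1/N$ \cite{UNR}. At a fixed time horizon, expansions of the bias in powers of $1/N$ are known \cite{DPR}, and an unbounded one-dimensional model is analyzed in \cite{EJL}.

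\subsubsection{Softmax Averages on Unbounded Spaces}

Baptista et al.\ \cite{MNM} prove that transformers of fixed depth are \emph{ensemble consistent}: the output on $N$ samples converges to the output on their law. Their main estimate splits a softmax average according to whether its denominator exceeds half its mean. If it does, the usual Monte Carlo bound applies. If it does not, the average still lies in the convex hull of the samples. This crude bound costs a power of $N$, which the small probability of the event absorbs. They remove the dependence between a query and its own key by leaving one sample out. Related moment bounds for random ratios appear in \cite{DL,GHV}, and the regime in which a softmax becomes a hard maximum is studied in \cite{BLPV}.

\subsubsection{Related Theoretical Results}

Time-uniform particle estimates were first obtained under strong mixing or boundedness assumptions \cite{DG,DM,Rousset}. On noncompact spaces, uniform control of the asymptotic variance is available \cite{Whiteley,DMO}, but it concerns the limit in which $N\to\infty$ first. For particle filters, van Handel \cite{vH} identified tightness of the particle system as the obstacle to exchanging the limits.

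The closest work is \cite{CDM}. It assumes a Lyapunov function for the free motion that increases with the potential outside a compact set, and it obtains a rate $N^{-\beta/2}$ for some $\beta\in(0,1]$. The random walk has no geometric Lyapunov function, and a stable matrix need not contract the level sets of the potential. Del Moral, Gerber and Jasra \cite{DGJ} recently reached the rate $N^{-1/2}$ on noncompact spaces under Lyapunov conditions, with unbounded test functions and general selection rules. The rate itself is thus not the new point here. Our subject is which dynamics admit a uniform bound at all.

Confinement by selection alone is known for Brownian bees, where the particle farthest from the origin is removed \cite{BBNP}. In population genetics, Lande's diffusion approximation \cite{Lande} gives the population mean a Gibbs law with inverse temperature proportional to $N$, which suggests the threshold that we prove. We also use ideas from Lamperti's recurrence criteria \cite{Lamperti}, from polynomial drift conditions \cite{JR}, and from the best-of-$N$ step of evolution strategies \cite{Beyer}.

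\subsection{Contributions and Outline}

\begin{enumerate}
\item (A Return Criterion) If the lowest-energy walker returns to a ball of radius $o(\sqrt N)$ in time $e^{o(N)}$, then the error is $O(N^{-1/2})$ and the bias is $O(N^{-1})$, uniformly in time. No moment of the initial law is needed (Theorem~\ref{thm:criterion}).
\item (Free Walkers) The criterion holds for unguided walkers in a class of potentials whose growth ranges from logarithmic to exponential (Theorem~\ref{thm:free}). If $|x||\nabla U(x)|\to0$, the population leaves the well for every $N$ (Theorem~\ref{thm:weak}). Together these give a sharp threshold (Corollary~\ref{cor:threshold}).
\item (The Stability Conjecture) For positive definite quadratic wells, every stable drift matrix gives uniform convergence, and every matrix of spectral radius above one gives almost sure divergence. At radius one the answer can depend on the well (Theorem~\ref{thm:harmonic}).
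\end{enumerate}

Section~\ref{sec:setting} defines the algorithm and the notion of consistency. Section~\ref{sec:main} contains the main results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open. The supporting estimates are proved in the appendix.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\rho(A)$ for the spectral radius, and $B_R$ for the closed ball of radius $R$ about the origin. We put $\mu(f)=\int f\,d\mu$ and $a\wedge b=\min(a,b)$. The letter $\zeta$, with or without indices, denotes independent standard Gaussian vectors in $\R^d$. Positive constants $c,C$ may change from line to line. They may depend on the model and the initial law, but not on time, and not on $N$ unless we say so.

We use one lower-tail bound repeatedly. If $Y_1,\dots,Y_n$ are nonnegative and i.i.d., then $e^{-y}\le1-y+y^2/2$ and Markov's inequality give
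\begin{equation}\label{eq:lower}
\PP\Bigl(\frac1n\sum_{i=1}^nY_i\le(1-s)\E Y_1\Bigr)\le\exp\Bigl(-\frac{ns^2(\E Y_1)^2}{2\,\E Y_1^2}\Bigr),\qquad 0<s<1.
\end{equation}

\section{Uniform Ensemble Consistency}\label{sec:setting}

Throughout, $A$ is a real $d\times d$ matrix and $U:\R^d\to[0,\infty)$ is continuous, with $U(x)\to\infty$ as $|x|\to\infty$. Put $G=e^{-U}$ and
\[
\sP f(x)=\E f(Ax+\zeta),\qquad \sQ f=G\,\sP f,\qquad
\Psi(\mu)(f)=\frac{\mu(Gf)}{\mu(G)},\qquad \Phi(\mu)=\Psi(\mu)\sP .
\]
From an initial law $\eta_0$, the population flow is $\eta_n=\Phi^n(\eta_0)$. Any nondegenerate noise covariance reduces to the identity by a linear change of variables. For the Hamiltonian $-\frac12\Delta+\mathcal U$ with time step $\tau$, unguided DMC corresponds to $A=I$ and $U(x)=\tau\,\mathcal U(\sqrt\tau x)$, up to an additive constant.

\begin{definition}[Diffusion Monte Carlo]
The walkers $\xi_0^1,\dots,\xi_0^N$ are i.i.d.\ with law $\eta_0$. Given $\xi_n=(\xi_n^1,\dots,\xi_n^N)$, each index $i$ independently chooses a parent $I^i$ with $\PP(I^i=j)\propto G(\xi_n^j)$, and
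\[
\xi_{n+1}^i=A\xi_n^{I^i}+\zeta_{n+1}^i .
\]
We write $\eta_n^N=N^{-1}\sum_i\delta_{\xi_n^i}$, and $\sK$ for the transition kernel of the chain $(\xi_n)$.
\end{definition}

Given $\xi_n$, the new walkers are i.i.d.\ with law $\Phi(\eta_n^N)$. In particular $\sK$ has a continuous positive density. A generic configuration is denoted by $\bx=(x^1,\dots,x^N)$ and its empirical measure by $\eta^\bx$. Note that
\begin{equation}\label{eq:tilt}
\Psi(\eta^\bx)(e^U)=\frac1{\eta^\bx(G)}\le N\exp\bigl(\min_iU(x^i)\bigr).
\end{equation}

\begin{definition}[Uniform Consistency]
DMC is \emph{uniformly consistent} if, for every initial law and every bounded measurable $f$,
\[
\sup_{n\ge0}\E|\eta_n^N(f)-\eta_n(f)|\longrightarrow0,\qquad N\to\infty .
\]
\end{definition}

The population flow itself converges for every $A$. This is classical, and we give a short proof in the form that we need.

\begin{proposition}[Ground State]\label{prop:ground}
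There are $\lambda>0$, $\varrho\in(0,1)$, a continuous function $h>0$ vanishing at infinity, and a probability measure $\eta_\infty$ such that $\sQ h=\lambda h$, $\eta_\infty\sQ=\lambda\eta_\infty$, $\eta_\infty(h)=1$, and
\[
\|\lambda^{-n}\sQ^nf-\eta_\infty(f)h\|_\infty\le C\varrho^n\|f\|_\infty
\]
for all bounded measurable $f$. Consequently $|\eta_n(f)-\eta_\infty(f)|\le C\varrho^n\|f\|_\infty$.
\end{proposition}

\begin{proof}
For $\|f\|_\infty\le1$, the functions $\sP f$ are uniformly Lipschitz and $|\sQ f|\le G$. Thus $\sQ$ maps bounded functions compactly into $C_0(\R^d)$. Its spectral radius $\lambda$ on $C_0(\R^d)$ is positive, because $\sQ f\ge cf$ for a nonnegative bump function $f$. The Krein--Rutman theorem \cite{KR} states that a compact positive operator with positive spectral radius, and its adjoint, have nonnegative eigenvectors for that radius. This gives $h$ and $\eta_\infty$. Since the kernel is strictly positive, $h>0$ and $\eta_\infty$ has a positive density.

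Suppose $\sQ f=zf$ with $f\ne0$ and $|z|=\lambda$. Then $\sQ|f|\ge\lambda|f|$, and integration against $\eta_\infty$ shows that equality holds. So $f$ has constant phase and $z=\lambda$. Applying this to $f-\eta_\infty(f)h$ shows that $f$ is a multiple of $h$. There is no Jordan block, since $(\sQ-\lambda)f=h$ would give $\eta_\infty(h)=0$. The rest of the spectrum therefore lies in a smaller disc. This proves the estimate on $C_0(\R^d)$, and applying it to $\sQ f$ covers bounded $f$. The last claim follows from $\eta_n(f)=\eta_0(\sQ^nf)/\eta_0(\sQ^n1)$.
\end{proof}

\begin{remark}[Escape excludes consistency]\label{rem:escape}
If $\liminf_n\E\eta_n^N(B_1)=0$ for all large $N$, then the uniform error for $f=\mathbf 1_{B_1}$ stays above $\eta_\infty(B_1)>0$. DMC is then not uniformly consistent.
\end{remark}

\section{Long-Time Limits of Diffusion Monte Carlo}\label{sec:main}

\paragraph{Informal theorem (When DMC converges uniformly).}
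For a quadratic well, DMC is uniformly consistent if $\rho(A)<1$ and is not if $\rho(A)>1$. For $\rho(A)=1$ either can happen. For $A=I$ and a potential that is regular at infinity, DMC is uniformly consistent exactly when $U$ grows at least logarithmically. In each of these convergent cases,
\[
\sup_n\E|\eta_n^N(f)-\eta_n(f)|\le C\|f\|_\infty N^{-1/2}.
\]

\paragraph{Two regimes for the denominator.}
The $j$-step map $\Phi^j(\mu)(f)=\mu(\lambda^{-j}\sQ^jf)/\mu(\lambda^{-j}\sQ^j1)$ is a self-normalized average. Its denominator is at least $\mu(h)/\|h\|_\infty$ for every $j$. Following \cite{MNM}, we split according to the size of this denominator. While $\eta_n^N(h)$ stays above a constant, sampling errors are of order $N^{-1/2}$ and are forgotten geometrically.

\paragraph{From one step to all times.}
The lower-tail event for $\eta_n^N(h)$ is entered with probability $e^{-cN}$ per step. Over an infinite horizon it does occur, and its cost is the time needed to recover. As in the one-step estimate, a crude bound on this cost is enough, and any bound $e^{o(N)}$ will do. Subsection~\ref{sec:criterion} makes this precise. The later subsections determine when the population recovers.

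\subsection{A Return Criterion}\label{sec:criterion}

\begin{assumption}[Subexponential Return]\label{ass:return}
There are levels $u_N\to\infty$ and radii $R_N=o(\sqrt N)$ with $\{U\le u_N\}\subset B_{R_N}$ such that
\[
\cC_N=\{\bx:\min_iU(x^i)\le u_N\},\qquad \sigma=\inf\{n\ge1:\xi_n\in\cC_N\}
\]
satisfy $\sup_{\bx\in\cC_N}\E_\bx\sigma^2\le e^{o(N)}$ as $N\to\infty$.
\end{assumption}

For a bounded function $f$, put
\[
a_j=\lambda^{-j}\sQ^j\bigl(f-\eta_\infty(f)\bigr),\qquad b_j=\lambda^{-j}\sQ^j1,\qquad
\mathfrak b(f)=\sum_{j\ge0}\eta_\infty(a_jb_j).
\]
The series converges by Proposition~\ref{prop:ground}.

\begin{theorem}[Uniform Error and Bias]\label{thm:criterion}
Let Assumption~\ref{ass:return} hold. For every initial law and every $p\ge1$ there is $C$ such that, for all $N$ and all $f$ with $\|f\|_\infty\le1$,
\begin{equation}\label{eq:rates}
\sup_n\|\eta_n^N(f)-\eta_n(f)\|_{L^p}\le\frac C{\sqrt N},\qquad
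\sup_n|\E\eta_n^N(f)-\eta_n(f)|\le\frac CN .
\end{equation}
For all large $N$ the chain has a unique invariant law, and almost surely
\begin{equation}\label{eq:bias}
\lim_{T\to\infty}\frac1T\sum_{n<T}\eta_n^N(f)=\eta_\infty(f)-\frac{\mathfrak b(f)}N+O(N^{-3/2}).
\end{equation}
\end{theorem}

Taking $f=G$ in \eqref{eq:bias} gives the population bias of the eigenvalue $\lambda=\eta_\infty(G)$.

\begin{proof}
By enlarging $C$, we may assume that $N$ is large.

\emph{Step 1: the denominator rarely becomes small.}
Since $G$ vanishes at infinity and $h>0$, we have $G\le\lambda/2+C_hh$ for some $C_h$. Hence
\[
\Phi(\mu)(h)=\frac{\lambda\mu(h)}{\mu(G)}\ge\frac{\lambda\mu(h)}{\lambda/2+C_h\mu(h)} .
\]
Put $\delta=\min\{\lambda/(4C_h),\,3\eta_0(h)/4\}$. For $0<t\le\delta$, the inequality $\mu(h)\ge t$ implies $\Phi(\mu)(h)\ge4t/3$. In particular $\eta_n(h)\ge\delta$ for all $n$. By \eqref{eq:lower} with $s=1/8$, there is $c_0>0$ such that
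\begin{equation}\label{eq:growth}
\eta^\bx(h)\ge t\quad\Longrightarrow\quad\PP_\bx\bigl(\eta_1^N(h)<7t/6\bigr)\le e^{-c_0Nt},\qquad 0<t\le\delta .
\end{equation}
Let $\cG=\{\bx:\eta^\bx(h)\ge\delta\}$. The probability of leaving $\cG$ in one step is at most $e^{-c_0\delta N}$, and the same bound holds for $\PP(\xi_0\notin\cG)$.

\emph{Step 2: one walker restores the population.}
Start from $\bx\in\cC_N$. The lowest-energy walker lies in $B_{R_N}$ and has selection probability at least $1/N$. So, with probability at least $cN^{-1}e^{-CR_N^2}$, the first new walker chooses it and lands in $B_1$. Then $\eta_1^N(h)\ge t_0:=N^{-1}\min_{B_1}h$.

Now apply \eqref{eq:growth} with $t=(7/6)^jt_0$ for $j=0,1,\dots$ until the level $\delta$ is reached. All these steps succeed with probability at least $\prod_{j\ge0}(1-e^{-c(7/6)^j})>0$. Thus there are $\ell=O(\log N)$ and $p_N=e^{-o(N)}$ with $\PP_\bx(\xi_\ell\in\cG)\ge p_N$ on $\cC_N$.

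Put $H=\sup_{\cC_N}\E_\bx\sigma^2$. Cut the trajectory at every $\ell$th return to $\cC_N$. Each piece lasts at least $\ell$ steps, has conditional mean length at most $\ell H$, and meets $\cG$ with conditional probability at least $p_N$. The mean time to reach $\cG$ from $\cC_N$ is therefore at most $\ell H/p_N=e^{o(N)}$.

\emph{Step 3: a bound at every time.}
Let $T=\lfloor e^{c_0\delta N/2}\rfloor$. For $n\le2T$, Step 1 gives $\PP(\xi_n\notin\cG)\le(2T+1)e^{-c_0\delta N}$. Let $n>2T$. We have $\PP(\xi_0\notin\cC_N)=\eta_0(U>u_N)^N\le2^{-N}$. If $\xi_0\in\cC_N$, decompose according to the last visit to $\cC_N$ before time $n-2T$. This shows that the chain avoids $\cC_N$ during $[n-2T,n-T]$ with probability at most $\sum_{s>T}H/s^2\le H/T$. After a visit in this interval, it fails to reach $\cG$ within $T$ steps with probability at most $\ell H/(p_NT)$. Once in $\cG$, it leaves by time $n$ with probability at most $2Te^{-c_0\delta N}$. Altogether,
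\begin{equation}\label{eq:good}
\sup_n\PP(\xi_n\notin\cG)\le Ce^{-cN}.
\end{equation}

\emph{Step 4: summing the sampling errors.}
Put $\nu_0=\eta_0$ and $\nu_n=\Phi(\eta_{n-1}^N)$. By Step 1 and \eqref{eq:good}, $\PP(\nu_n(h)<\delta)\le Ce^{-cN}$. With $J=n\wedge N$, the telescoping decomposition of \cite{DG} reads
\begin{equation}\label{eq:telescope}
\eta_n^N(f)-\eta_n(f)=\sum_{j=0}^J\Bigl[\frac{\eta^N_{n-j}(a_j)}{\eta^N_{n-j}(b_j)}-\frac{\nu_{n-j}(a_j)}{\nu_{n-j}(b_j)}\Bigr]
+\Bigl[\frac{\nu_{n-J}(a_J)}{\nu_{n-J}(b_J)}-\frac{\eta_{n-J}(a_J)}{\eta_{n-J}(b_J)}\Bigr].
\end{equation}
Here $\|a_j\|_\infty\le C\varrho^j$, $|a_j|\le2b_j$, and $h/\|h\|_\infty\le b_j\le C$. Every bracket is bounded by $4$. The last one vanishes if $J=n$, and otherwise it has $L^p$ norm at most $C\varrho^N+Ce^{-cN}$.

Apply Lemma~\ref{lem:ratio} to the $j$th bracket, conditionally on the past and on the event $\nu_{n-j}(h)\ge\delta$. The bracket has $L^p$ norm at most $C\varrho^jN^{-1/2}+Ce^{-cN}$, and its mean is at most $C\varrho^jN^{-1}+Ce^{-cN}$ in absolute value. Summing over at most $N+1$ indices proves \eqref{eq:rates}.

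\emph{Step 5: equilibrium.}
Let $n\ge2N$ and $j\le N$. For bounded $\varphi$, the quantity $\nu_{n-j}(\varphi)$ is a conditional expectation of $\eta^N_{n-j}(\varphi)$. So \eqref{eq:rates} and Proposition~\ref{prop:ground} give $\E|\nu_{n-j}(\varphi)-\eta_\infty(\varphi)|\le C\|\varphi\|_\infty N^{-1/2}$. We may therefore replace $\nu_{n-j}$ by $\eta_\infty$ in the leading term of Lemma~\ref{lem:ratio}, at a cost of $C\varrho^jN^{-3/2}+Ce^{-cN}$ in mean. Since $\eta_\infty(a_j)=0$ and $\eta_\infty(b_j)=1$, \eqref{eq:telescope} gives
\[
\E\eta_n^N(f)=\eta_\infty(f)-\mathfrak b(f)/N+O(N^{-3/2}),\qquad n\ge2N .
\]

From $\bx\in\cC_N$, all walkers may choose the lowest-energy parent and land in $B_1$. So $\sK(\bx,\cdot)$ dominates a fixed nonzero measure on $\cC_N$. The mean return time to $\cC_N$ is bounded there. Since all transition laws are equivalent to Lebesgue measure, $\cC_N$ is reached almost surely from every configuration. A chain with these three properties has a unique invariant law, and its bounded time averages converge almost surely to the invariant mean \cite[Chapters 10 and 17]{MT}. Bounded convergence now gives \eqref{eq:bias}.
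\end{proof}

\subsection{Free Walkers}

We now take $A=I$, so that only selection can bring the population back.

\begin{assumption}[Regular Confinement]\label{ass:regular}
The potential $U$ is $C^2$, and:
\begin{enumerate}
\item there are $C_0,R_0\ge1$ such that, for $|x|\ge R_0$, we have $\nabla U(x)\ne0$ and
\[
\|\nabla^2U(x)\|\le C_0\min\{|\nabla U(x)|,|\nabla U(x)|^2\};
\]
\item $|\nabla U(x)|$ either is bounded or tends to infinity as $|x|\to\infty$.
\end{enumerate}
\end{assumption}

No convexity or symmetry is required, and there may be several wells.

\begin{theorem}[Confinement by Selection]\label{thm:free}
If $A=I$ and Assumption~\ref{ass:regular} holds, then Assumption~\ref{ass:return} holds. Hence DMC is uniformly consistent and satisfies \eqref{eq:rates} and \eqref{eq:bias}.
\end{theorem}

\begin{proof}
Choose $u_N\to\infty$ so slowly that $u_N\le\log N$ and $\{U\le u_N\}\subset B_{N^{1/3}}$. In each case we construct a function $\cW$ to which Lemma~\ref{lem:drift} applies with constants polynomial in $N$. Write $g(x)=|\nabla U(x)|$ and $D_x=U(x+\zeta)-U(x)$.

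\emph{Case 1: $g\to\infty$.}
Put $v(x)=2+U(x)$. We claim that there is an integer $k$ such that
\begin{equation}\label{eq:bestofk}
\E\Bigl(2+\log k+\min_{l\le k}U(x+\zeta^l)\Bigr)^2\le v(x)^2-v(x)+C,\qquad x\in\R^d .
\end{equation}
Write the quantity being squared as $v+Y$. Let $c_1$ be as in Lemma~\ref{lem:increments}(1), and let $|x|$ be so large that the lemma applies and $c_1g\ge2\log k$. With probability at least $1-(1-c_1)^k$, one of the $k$ increments is at most $-c_1g$. Then $0\le v+Y\le v-c_1g/2$, so $(v+Y)^2\le v^2-c_1gv/2$. In every case $Y\le Cge^{C|\zeta^1|}$ and $c_1g\le v$, so
\[
(v+Y)^2\le v^2+Cgve^{C|\zeta^1|},
\]
with $C$ independent of $k$. By Cauchy--Schwarz we can fix $k$ so that $\E(v+Y)^2\le v^2-c_1gv/4$. This is at most $v^2-v$ for large $|x|$. On bounded sets the left side of \eqref{eq:bestofk} is bounded, because $U$ grows at most exponentially. The claim follows.

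Let $\cW(\bx)=(2-\log\eta^\bx(G))^2$ and $N\ge k$. The function $s\mapsto(2-\log s)^2$ is convex and decreasing on $(0,1]$. Averaging over subsets of $k$ new walkers gives
\[
\sK\cW(\bx)\le\E_\bx\Bigl(2-\log\frac1k\sum_{l\le k}G(\xi_1^l)\Bigr)^2
\le\E_\bx\min_{l\le k}\psi(\xi_1^l),\qquad \psi=(2+\log k+U)^2 .
\]
The right side equals $\int_0^\infty\nu(\psi>t)^k\,dt$ with $\nu=\Psi(\eta^\bx)\sP$, and this expression is convex in $\nu$. Jensen's inequality and \eqref{eq:bestofk} bound it by $\Psi(\eta^\bx)(v^2-v)+C$.

Now $v^2-v=\chi(e^U)$, where $\chi(t)=(2+\log t)^2-(2+\log t)$ is concave on $[1,\infty)$. By Jensen's inequality and \eqref{eq:tilt},
\[
\sK\cW\le\cW-\sqrt\cW+C .
\]
Off $\cC_N$ we have $\sqrt\cW\ge u_N$, so $\sK\cW\le\cW-\frac12\sqrt\cW$ for large $N$. On $\cC_N$ we have $\sK\cW\le(2+2\log N)^2+C$. Lemma~\ref{lem:drift} completes this case.

\emph{Case 2: $g$ is bounded.}
Here the restoring force may tend to zero, and we must compare the gain from selection with the noise of resampling. Take $\beta\ge2$ from Lemma~\ref{lem:increments}(2), and put
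\[
\phi=e^{-\beta U},\qquad q=1/\beta,\qquad L=4N^{1-q},\qquad \cW(\bx)=\eta^\bx(\phi)^{-2}\ge1 .
\]
Fix $\bx\notin\cC_N$. For large $N$, the lemma applies at every $x^i$. Let $F_i=\phi(x^i)/\eta^\bx(\phi)\in(0,N]$ and $\bar F_i=F_i\wedge L$. The $F_i$ average to one, and the selection probabilities are $w_i=F_i^q/\sum_jF_j^q$.

For $0<t\le N$,
\begin{equation}\label{eq:pointwise}
t^q(t\wedge L-1)-(t-1)\ge\frac qL\,t^q(t\wedge L-1)^2 .
\end{equation}
Indeed, for $t\le L$ the left side is $(t^q-1)(t-1)$. By concavity of $t^q$, this is at least $q(t-1)^2$ when $t\le1$, and at least $qt^{q-1}(t-1)^2$ when $t\ge1$. For $L<t\le N$ we have $t\le t^qL/4$ and $L-1\ge3L/4$, so the left side is at least $t^qL/2$. This suffices because $q\le1/2$. Summing \eqref{eq:pointwise} over $t=F_i$ gives
\[
\mu_1:=\sum_iw_i(\bar F_i-1)\ge\frac qL\sum_iw_i(\bar F_i-1)^2 .
\]

Draw $I$ with probabilities $(w_i)$ and put $Z=\bar F_I\exp(-\beta D_{x^I})$. Then $\eta_1^N(\phi)/\eta^\bx(\phi)$ is at least an average of $N$ independent copies of $Z$. By Lemma~\ref{lem:increments}(2),
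\[
\mu:=\E Z-1\ge\mu_1+\mu_2,\qquad \mu_2:=\sum_iw_i\bar F_i\,g(x^i)^2,
\]
and
\[
\E(Z-1)^2\le2\sum_iw_i(\bar F_i-1)^2+C\sum_iw_i\bar F_i^2g(x^i)^2\le CL\mu .
\]
So $Y=Z/\E Z$ has variance at most $CL\mu/(1+\mu)^2\le CL$. Next, $\E Z\le CL$. Since $\max_jF_j\ge1$, we also have
\[
\E Z^{-q}\le C\sum_iw_i(1+F_i^{-q})\le C(1+N).
\]
Thus $\E Y^{-q}\le N^3$ for large $N$. As $L/N\to0$, Lemma~\ref{lem:inverse} gives
\[
\frac{\sK\cW(\bx)}{\cW(\bx)}\le\frac{1+CL\mu/N}{(1+\mu)^2}\le\frac1{1+\mu}.
\]

The lowest-energy walker $x^*$ has $w_*\ge1/N$ and $\bar F_*\ge1$. By Lemma~\ref{lem:increments}(2),
\[
\mu\ge\frac{g(x^*)^2}N\ge\frac{c\,\phi(x^*)}N\ge\frac c{N\sqrt{\cW(\bx)}} .
\]
Hence $\sK\cW\le\cW-(c/N)\sqrt\cW$ off $\cC_N$.

For $\bx\in\cC_N$ and $N\ge2\beta$, the arithmetic--geometric mean inequality, Jensen's inequality and \eqref{eq:tilt} give
\[
\sK\cW(\bx)\le\Phi(\eta^\bx)(e^{2\beta U/N})^N\le\Phi(\eta^\bx)(e^U)^{2\beta}\le(CN^2)^{2\beta}.
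\]
Lemma~\ref{lem:drift} completes the proof.
\end{proof}

\subsection{The Confinement Threshold}

The preceding theorem includes every positive multiple of $\log(1+|x|^2)$. Weaker forces cannot hold a population of any size.

\begin{theorem}[Escape from Weak Wells]\label{thm:weak}
Let $A=I$, and let $U$ be $C^1$ with $|x||\nabla U(x)|\to0$ as $|x|\to\infty$. For every $N$, the chain has no invariant probability measure. For every initial law and every $R$,
\[
\frac1T\sum_{n<T}\PP\bigl(\min_i|\xi_n^i|\le R\bigr)\longrightarrow0,\qquad T\to\infty .
\]
\end{theorem}

\begin{proof}
In this proof $N$ is fixed and constants may depend on it. Let $\bar x$ be the centroid of $\bx$ and $\Delta$ its diameter. Primes denote values after one step.

All walkers choose the same parent with probability at least $N^{1-N}$. In that case $\Delta'\le2\max_i|\zeta^i|$, and otherwise $\Delta'\le\Delta+2\max_i|\zeta^i|$. Hence, for each $p\ge1$,
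\begin{equation}\label{eq:diam}
\sK(\Delta^p)\le(1-c_p)\Delta^p+C_p .
\end{equation}

Let $w_i$ be the selection probabilities. The centroid has mean displacement
\[
b=\sum_iw_i(x^i-\bar x)=\sum_i(w_i-1/N)(x^i-\bar x).
\]
With $\epsilon=\max_{i,j}|U(x^i)-U(x^j)|$ we have $w_i\ge e^{-\epsilon}/N$, so $|b|\le\Delta\min(1,2\epsilon)$. If $\Delta\le|\bar x|/2$, the hypothesis gives $\epsilon\le o(1)\Delta/|\bar x|$ as $|\bar x|\to\infty$. If $\Delta>|\bar x|/2$, then $|\bar x||b|\le4\Delta^3/|\bar x|$. In both cases $|\bar x||b|\le o(1)(1+\Delta^3)$. The noise adds at least $d/N$ to the mean square of the centroid, so
\[
\E_\bx|\bar x'|^2-|\bar x|^2\ge d/N-o(1)(1+\Delta^3).
\]

Take $\alpha=d/(2NC_3)$. By \eqref{eq:diam}, there is $t_0$ such that $|\bar x|^2-\alpha\Delta^3$ has strictly positive drift whenever $|\bar x|^2\ge t_0$. Therefore
\[
\Lambda=(|\bar x|^2-\alpha\Delta^3-t_0)_+
\]
satisfies $\sK\Lambda>\Lambda$ where $\Lambda>0$. The same holds where $\Lambda=0$, because $\sK$ has a positive density.

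Suppose that an invariant law $\pi$ exists, and start the chain from it. For every $t$ we have $\pi(\Delta^p\wedge t)\le\pi(\sK^n(\Delta^p)\wedge t)$. Letting $n\to\infty$ and then $t\to\infty$, \eqref{eq:diam} shows that $\Delta$ has all moments under $\pi$. So does $J=|\bar x'-\bar x|\le\Delta+\max_i|\zeta^i|$. Put $\Lambda_*=\Lambda\wedge\Lambda'$. Then
\begin{align*}
|\Lambda'-\Lambda|&\le J\bigl(2(|\bar x|\wedge|\bar x'|)+J\bigr)+\alpha(\Delta^3+\Delta'^3),\\
(|\bar x|\wedge|\bar x'|)^2&\le\Lambda_*+t_0+\alpha(\Delta^3+\Delta'^3).
\end{align*}
It follows that $(\Lambda'-\Lambda)^2\le(1+\Lambda_*)\Gamma$ for an integrable random variable $\Gamma$.

Apply stationarity and Taylor's formula to the bounded function $t(1-e^{-\Lambda/t})$, with $t\ge1$. This gives
\[
\pi\bigl(e^{-\Lambda/t}(\sK\Lambda-\Lambda)\bigr)\le\E\Bigl[\frac{1+\Lambda_*}{2t}\,e^{-\Lambda_*/t}\,\Gamma\Bigr].
\]
As $t\to\infty$, the right side tends to zero by dominated convergence. The left side increases to $\pi(\sK\Lambda-\Lambda)>0$, a contradiction.

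For a Feller chain on Euclidean space with no invariant probability, the time-averaged probability of each compact set tends to zero \cite[Theorem 12.1.2]{MT}. Given $\xi_0$, the diameters are tight by \eqref{eq:diam}. The sets $\{\min_i|x^i|\le R,\ \Delta\le R'\}$ are compact, so the last assertion follows.
\end{proof}

\begin{corollary}[Sharp Threshold]\label{cor:threshold}
Let $A=I$ and $U\in C^2$. Suppose that $\nabla U\ne0$ and $|x|\|\nabla^2U\|\le C|\nabla U|$ for large $|x|$. Suppose also that each of $|\nabla U|$ and $(|x||\nabla U|)^{-1}$ either stays bounded or tends to infinity as $|x|\to\infty$. Then DMC is uniformly consistent if and only if
\[
\int_{\R^d}e^{-tU(x)}\,dx<\infty\quad\text{for some }t>0 .
\]
\end{corollary}

\begin{proof}
If $|x||\nabla U|\to0$, then $U=o(\log|x|)$ and the integral always diverges. Consistency fails by Theorem~\ref{thm:weak} and Remark~\ref{rem:escape}.

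Otherwise $|\nabla U|\ge c/|x|$ for $|x|\ge R_0$. Then Assumption~\ref{ass:regular} holds and Theorem~\ref{thm:free} applies. The steepest-descent curve from $x$ reaches $B_{R_0}$, since it stays in a compact sublevel set with no critical points outside that ball. Integrating along it gives $U(x)\ge c\log(|x|/R_0)$, so the integral is finite for $t>d/c$.
\end{proof}

\subsection{Coupled Harmonic Oscillators}\label{sec:harmonic}

Let $U(x)=\frac12x^\top Sx$ with $S$ positive definite. Far from the origin the softmax becomes a hard maximum. Selection then moves the population by about $\sqrt{2\log N}$ per step, in the direction of $-Sx$. This bounded force is negligible at infinity unless $\rho(A)=1$.

Suppose that $\sup_n\|A^n\|<\infty$. Write $\R^d=E\oplus E_s$, where the invariant subspaces $E$ and $E_s$ correspond to the eigenvalues of modulus one and of modulus below one. The restriction of $A$ to $E$ is diagonalizable over $\mathbb C$. So there is a positive semidefinite matrix $M$, positive definite on $E$, with $A^\top MA=M$. Any such $M$ vanishes on $E_s$. Put $r(x)=(x^\top Mx)^{1/2}$ and $\mathbb S=\{v\in E:r(v)=1\}$.

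\begin{definition}[Restoring and Repelling Pairs]
Let $\rho(A)=1$ and $\sup_n\|A^n\|<\infty$. For $k\ge1$ and $v\in\mathbb S$, put
\[
\kappa_k(v)=\frac1k\sum_{j=1}^k\frac{\langle MA^jv,\,SA^jv\rangle}{|SA^jv|}.
\]
The pair $(A,S)$ is \emph{restoring} if $\kappa_k>0$ on $\mathbb S$ for some $M$ and $k$. It is \emph{repelling} if $\kappa_k<0$ on $\mathbb S$ for some $M$ and $k$.
\end{definition}

\begin{remark}[The generic critical cases]\label{rem:generic}
Suppose that the only eigenvalue of modulus one is a simple eigenvalue $\pm1$, with right and left eigenvectors $v,w$ normalized by $\langle w,v\rangle=1$. Then $M=ww^\top$ is admissible, and $\kappa_k$ has the sign of $w^\top Sv$.

Suppose instead that the eigenvalues of modulus one are a simple pair $e^{\pm i\vartheta}$ with $\vartheta/\pi$ irrational. By equidistribution, $\kappa_k$ converges uniformly to the rotation-invariant average of $\langle Mv,Sv\rangle/|Sv|$ over the circle $\mathbb S$.

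In both cases a single number, if it is nonzero, decides whether the pair is restoring or repelling.
\end{remark}

\begin{theorem}[Harmonic Oscillators]\label{thm:harmonic}
Let $U(x)=\frac12x^\top Sx$ with $S$ positive definite, and let the initial law be arbitrary.
\begin{enumerate}
\item If $\rho(A)<1$, or if $(A,S)$ is restoring, then Assumption~\ref{ass:return} holds. Hence DMC is uniformly consistent and satisfies \eqref{eq:rates} and \eqref{eq:bias}.
\item If $\rho(A)>1$, then $\min_i|\xi_n^i|\to\infty$ almost surely, for every $N$.
\item If $(A,S)$ is repelling, then $\min_i|\xi_n^i|\to\infty$ almost surely, for all large $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $m=\sqrt{2\log N}$ and $\omega_n=\max_i|\zeta_n^i|$. For parts 1 and 3, choose a seminorm $s$ with kernel $E$ such that $s(Ax)\le\theta s(x)$ for some $\theta<1$. If $\rho(A)<1$, take $E=\{0\}$ and $r=0$. In every case $r+s$ is a norm. Define
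\[
\cV_\pm(\bx)=\max_i\bigl(\pm r(x^i)\bigr)+\max_is(x^i).
\]
Whatever the weights are, each parent is one of the existing walkers. This gives the analogue of the convex-hull bound for attention:
\begin{equation}\label{eq:hull}
\begin{aligned}
\max_i\bigl(\pm r(\xi_{n+1}^i)\bigr)&\le\max_i\bigl(\pm r(\xi_n^i)\bigr)+C_1\omega_{n+1},\\
\max_is(\xi_{n+1}^i)&\le\theta\max_is(\xi_n^i)+C_1\omega_{n+1}.
\end{aligned}
\end{equation}

\emph{Part 1.}
Take $u_N=\|S\|N^{2/3}$, so that $R_N=O(N^{1/3})$, and let $\cW=(1+\cV_+)^2$. Off $\cC_N$, every walker satisfies $|x^i|\ge N^{1/3}$, and $\sqrt\cW\ge cN^{1/3}$. There, Lemma~\ref{lem:far} gives
\[
\sK^{k_*}\cW\le\cW-2m\sqrt\cW+Cm^2\le\cW-2\sqrt\cW
\]
for large $N$. On $\cC_N$, Jensen's inequality and \eqref{eq:tilt} give $\Psi(\eta^\bx)(U)\le u_N+\log N$. Bounding a maximum by a sum, we get $\E_\bx\max_i|\xi_1^i|^2\le CN^2$. By \eqref{eq:hull}, $\sK^{k_*}\cW\le CN^2$ on $\cC_N$. Now apply Lemma~\ref{lem:drift}.

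For the other two parts we fix $N$. By L\'evy's zero--one law, it suffices to bound the probability of escape from below, uniformly in the starting configuration.

\emph{Part 2.}
Choose a complex vector $w\ne0$ with $w^\top A=zw^\top$ and $|z|>1$. In this part put $r(x)=|w^\top x|$ and $r_n=\min_ir(\xi_n^i)$. Then $r_{n+1}\ge|z|r_n-C\omega_{n+1}$, so
\[
|z|^{1-n}r_n\ge r_1-C\sum_{j\ge2}|z|^{1-j}\omega_j .
\]
The last sum is independent of $r_1$. Choose $t$ such that the subtracted term is at most $t$ with probability at least $1/2$. For any $y$, one of $r(y\pm\zeta)$ is at least $r(\zeta)$. By symmetry of the noise,
\[
\PP_\bx(r_1\ge t+1)\ge\bigl(\tfrac12\PP(r(\zeta)\ge t+1)\bigr)^N>0
\]
for every $\bx$. This is the required bound.

\emph{Part 3.}
Choose $t$ so that $\cV_-\le-t$ implies $\min_i|x^i|\ge N^{1/3}$. By Lemma~\ref{lem:far} and $e^y\le1+y+y^2e^{|y|}$, there is $\epsilon\in(0,1/m)$ such that
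\[
\sK^{k_*}e^{\epsilon\cV_-}\le(1-\epsilon m/2)\,e^{\epsilon\cV_-}\qquad\text{on }\{\cV_-\le-t\}.
\]
So $(1-\epsilon m/2)^{-n}e^{\epsilon\cV_-(\xi_{nk_*})}$, stopped on leaving this set, is a nonnegative supermartingale. Start with $\cV_-\le-t'$, where $t'=t+\epsilon^{-1}\log2$. Then the exit probability is at most $1/2$. If there is no exit, the supermartingale converges, and $\min_ir(\xi_{nk_*}^i)$ grows at least linearly. By \eqref{eq:hull} and the almost sure bound $\omega_n=o(n)$, the walkers also escape along the intermediate times.

It remains to reach $\{\cV_-\le-t'\}$. By \eqref{eq:hull}, there is $s_0$ such that, from any start, $\PP(\max_is(\xi_n^i)\le s_0)\ge1/2$ for all large $n$. The event $\{s(\zeta)\le1,\ r(\zeta)\ge t'+s_0+1\}$ is symmetric in $\zeta$ and has positive probability. As in part 2, one more step gives $\cV_-\le-t'$ with probability bounded below.
\end{proof}

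\section{Examples}\label{sec:examples}

\paragraph{The scalar oscillator.}
For $d=1$ and $A=\pm1$, Remark~\ref{rem:generic} shows that the pair is restoring. So DMC is uniformly consistent if and only if $|A|\le1$. The case $A=1$ is the usual quantum harmonic oscillator, and it disproves the necessity of stability.

\paragraph{Stable motion that raises the energy.}
Let $S=I$ and $A=\left(\begin{smallmatrix}0&10\\0&0\end{smallmatrix}\right)$. One free step multiplies the energy of some points by $100$. Since $\rho(A)=0$, DMC is nevertheless uniformly consistent.

\paragraph{One free motion with two outcomes.}
Let
\[
A=\begin{pmatrix}1&-4\\0&0\end{pmatrix},\qquad S=\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad |a|<1 .
\]
Here $v=(1,0)^\top$, $w=(1,-4)^\top$, and $w^\top Sv=1-4a$. DMC is uniformly consistent for $a<1/4$. For $a>1/4$ it diverges almost surely for all large $N$. Thus no condition on the free motion alone characterizes uniform consistency.

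\paragraph{Anharmonic and logarithmic wells.}
Let $A=I$. Assumption~\ref{ass:regular} holds for every polynomial whose top-degree homogeneous part is positive away from the origin. This covers quartic double wells and finite $\phi^4$ lattices, at every time step. For $U=c\,(\log(2+|x|^2))^\alpha$ with $c,\alpha>0$, Corollary~\ref{cor:threshold} gives uniform consistency exactly when $\alpha\ge1$.

\section{Conclusions}\label{sec:conclusion}

In the models treated here, uniform consistency is decided by whether a lost population returns to the well. For positive definite quadratic wells, every stable linear motion brings it back quickly enough. This proves the sufficiency conjectured in \cite{CDM} for those models. Necessity fails, because selection can supply the restoring force. In particular, unguided DMC has time-uniform error $O(N^{-1/2})$ and bias $O(N^{-1})$ in every regular well of at least logarithmic growth.

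\subsection{Limitations}

The classification at $\rho(A)=1$ is not complete. It omits nontrivial Jordan blocks on the unit circle, and pairs that are neither restoring nor repelling. The threshold of Corollary~\ref{cor:threshold} assumes regularity at infinity. We treat bounded observables and multinomial resampling at a fixed time step, and we do not track how the constants depend on that step or on the dimension.

\subsection{Future Work}

Two extensions would bring the results closer to practice. The first is to continuous-time selection, with constants that stay bounded as the time step tends to zero. The second is to singular potentials and guiding wave functions. The return criterion separates the sampling analysis from the recurrence problem, so it offers a route to both.

\appendix

\section{Supporting Estimates}

Subsection~\ref{app:ratio} treats empirical ratios by splitting on the lower tail of the denominator. Subsection~\ref{app:drift} contains the return-time bound and the estimates on the potential. Subsection~\ref{app:hard} describes selection far from a quadratic well.

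\subsection{Empirical Ratio Estimates}\label{app:ratio}

\begin{lemma}[Bounded Ratios]\label{lem:ratio}
Let $\nu^N$ be the empirical measure of $N$ i.i.d.\ samples from $\nu$. Suppose that $0<b\le\bar b$, $|a|\le2b$, and $\nu(b)\ge\underline b>0$. Put $D=\nu^N(a)/\nu^N(b)-\nu(a)/\nu(b)$. With constants depending only on $p,\bar b,\underline b$,
\begin{gather*}
\|D\|_{L^p}\le C\|a\|_\infty N^{-1/2}+Ce^{-cN},\\
\Bigl|\E D+\frac1N\Bigl(\frac{\nu(ab)}{\nu(b)^2}-\frac{\nu(a)\nu(b^2)}{\nu(b)^3}\Bigr)\Bigr|\le C\|a\|_\infty N^{-3/2}+Ce^{-cN}.
\end{gather*}
\end{lemma}
\usage{This standard estimate enters Steps 4 and 5 of Theorem~\ref{thm:criterion}.}

\begin{proof}
Put $\tilde a=a-b\,\nu(a)/\nu(b)$, $X=\nu^N(\tilde a)/\nu(b)$, and $Y=\nu^N(b)/\nu(b)-1$. Then
\[
D=\frac X{1+Y}=X-XY+\frac{XY^2}{1+Y},\qquad \E X=0,\qquad \E XY=\frac{\nu(\tilde ab)}{N\nu(b)^2}.
\]
For each $p$, the Marcinkiewicz--Zygmund inequality gives $\|X\|_{L^p}\le C\|a\|_\infty N^{-1/2}$ and $\|Y\|_{L^p}\le CN^{-1/2}$. These control the event $Y\ge-1/2$. Its complement has probability at most $e^{-cN}$ by \eqref{eq:lower}, and $D$, $X$, $Y$ are bounded there.
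\end{proof}

The next lemma uses the lower-tail splitting and the leave-one-out step of \cite{MNM}. A geometric mean supplies the polynomial bound on the lower-tail event. Leaving one sample out keeps the error proportional to the variance, however small that variance is.

\begin{lemma}[Inverse Moment]\label{lem:inverse}
Fix $q\in(0,1]$. The following holds for $N\ge N_0(q)$. If $Y_1,\dots,Y_N$ are positive and i.i.d., with mean one, variance $v\le N^{1-q/2}$, and $\E Y_1^{-q}\le N^3$, then their average satisfies
\[
\E\bar Y^{-2}\le1+25\,v/N .
\]
\end{lemma}
\usage{Case 2 of Theorem~\ref{thm:free} needs this form, because the drift there can be smaller than any given function of $N$.}

\begin{proof}
The identity $y^{-2}-1+2(y-1)=(y-1)^2(2y+1)/y^2$ gives
\[
y^{-2}\le1-2(y-1)+24(y-1)^2+y^{-2}\mathbf 1_{\{y<1/4\}},\qquad y>0 .
\]
It therefore suffices to show that $\E[\bar Y^{-2};\bar Y<1/4]\le v/N$.

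On this event some $Y_j$ is below $1/4$, and $\PP(Y_j<1/4)\le2v$ by Chebyshev's inequality. The average $\bar Y_{-j}$ of the other samples is independent of $Y_j$ and satisfies $\bar Y\ge\bar Y_{-j}/2$. Hence
\[
\E[\bar Y^{-2};\bar Y<1/4]\le8Nv\,\bigl(\E\bar Y_{-1}^{-4}\bigr)^{1/2}\,\PP(\bar Y_{-1}<1/2)^{1/2}.
\]
For $N-1\ge4/q$, the arithmetic--geometric mean inequality and Jensen's inequality give
\[
\E\bar Y_{-1}^{-4}\le\bigl(\E Y_1^{-4/(N-1)}\bigr)^{N-1}\le\bigl(\E Y_1^{-q}\bigr)^{4/q}\le N^{12/q}.
\]
By \eqref{eq:lower}, $\PP(\bar Y_{-1}<1/2)\le\exp(-N^{q/2}/32)$. This factor absorbs the powers of $N$.
\end{proof}

\subsection{Drift Estimates}\label{app:drift}

\begin{lemma}[Second Moment of the Return Time]\label{lem:drift}
Let $\cW\ge1$, $k\ge1$, $\gamma\in(0,1]$ and $b\ge1$. Suppose that $\sK^k\cW\le\cW-2\gamma\sqrt\cW$ off $\cC_N$ and $\sK^k\cW\le b$ on $\cC_N$. Then $\sup_{\bx\in\cC_N}\E_\bx\sigma^2\le4k^2b/\gamma^2$.
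\end{lemma}
\usage{This verifies Assumption~\ref{ass:return} in Theorems~\ref{thm:free} and~\ref{thm:harmonic}.}

\begin{proof}
Off $\cC_N$, Jensen's inequality gives $\sK^k\sqrt\cW\le\sqrt\cW-\gamma$. Expanding the square, for $n\ge0$,
\[
\sK^k\bigl[(\sqrt\cW+\gamma(n+1))^2\bigr]\le(\sqrt\cW+\gamma n)^2\qquad\text{off }\cC_N .
\]
Let $\sigma'=\inf\{n\ge1:\xi_{nk}\in\cC_N\}$. The process $(\sqrt{\cW(\xi_{nk})}+\gamma(n-1))^2$, $n\ge1$, stopped at $\sigma'$, is a supermartingale. Its initial mean is at most $b$. So $\gamma^2\E_\bx(\sigma'-1)^2\le b$, and $\sigma\le k\sigma'$ gives the claim.
\end{proof}

\begin{lemma}[Increments of the Potential]\label{lem:increments}
Let Assumption~\ref{ass:regular} hold. Write $g=|\nabla U(x)|$ and $D_x=U(x+\zeta)-U(x)$.
\begin{enumerate}
\item If $|\nabla U|\to\infty$, then $U$ grows at most exponentially. There is $c_1\in(0,1)$ such that, for large $|x|$,
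\[
\PP(D_x\le-c_1g)\ge c_1,\qquad |D_x|\le Cge^{C|\zeta|},\qquad c_1g\le U(x).
\]
\item If $|\nabla U|$ is bounded, there is $\beta\ge2$ such that, for large $|x|$,
\[
\E e^{-\beta D_x}\ge1+g^2,\qquad \E(e^{-\beta D_x}-1)^2\le Cg^2,\qquad g^2\ge ce^{-\beta U(x)}.
\]
\end{enumerate}
\end{lemma}
\usage{The two parts serve the two cases of Theorem~\ref{thm:free}.}

\begin{proof}
\emph{Part 1.}
We have $\|\nabla^2U\|\le C(1+|\nabla U|)$ on all of $\R^d$, so $\log(1+|\nabla U|)$ is Lipschitz. This gives the growth bound. For $g\ge1$ it also gives the bound on $|D_x|$, and
\[
|D_x-\langle\nabla U(x),\zeta\rangle|\le Cg|\zeta|^2\qquad\text{when }|\zeta|\le1 .
\]
Fix a small $\epsilon>0$. On the event
\begin{equation}\label{eq:cap}
|\zeta|\le\epsilon,\qquad \langle\nabla U(x),\zeta\rangle\le-\epsilon g/2,
\end{equation}
we have $D_x\le-\epsilon g/4$. The probability of this event is positive and does not depend on $x$. The last inequality follows because $U\ge0$.

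\emph{Part 2.}
On $|x|\ge R_0$, the gradient of $1/|\nabla U|$ is bounded by $C_0$. Radial integration gives $g\ge c/|x|$. So there is $c_2>0$ with the following property. If $|x|\ge2R_0$, the ball of radius $c_2/g$ about $x$ lies in $\{|y|\ge R_0\}$, and on it $|\nabla U|\le2g$ and $\|\nabla^2U\|\le4C_0g^2$.

For $|\zeta|\le c_2/g$ we use Taylor's formula. For $|\zeta|>c_2/g$ we use the Lipschitz bound $|D_x|\le C|\zeta|$ together with $1<g|\zeta|/c_2$. This yields
\[
|D_x-\langle\nabla U(x),\zeta\rangle|\le Cg^2(|\zeta|^2+|\zeta|^3),\qquad |D_x|\le Cg(|\zeta|+|\zeta|^2).
\]
Hence $\E D_x\le Cg^2$. Since $g$ is bounded, we again have $D_x\le-\epsilon g/4$ on the event \eqref{eq:cap} for small $\epsilon$. The inequality $e^{-y}\ge1-y+\frac12(y\wedge0)^2$ now gives
\[
\E e^{-\beta D_x}\ge1-C\beta g^2+c\beta^2g^2\ge1+g^2
\]
for a large fixed $\beta\ge2C_0$. Moreover, $\E(e^{-\beta D_x}-1)^2\le\beta^2\E[D_x^2e^{C\beta|\zeta|}]\le Cg^2$.

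Finally, follow the steepest-descent curve from $x$. It stays in a compact sublevel set and meets no critical point, so it reaches the sphere $|y|=R_0$. Along it, $|d\log|\nabla U||\le C_0|dU|$. Thus $g\ge ce^{-C_0U(x)}$, which gives the last inequality.
\end{proof}

\subsection{Selection Far from a Quadratic Well}\label{app:hard}

We use the notation of Subsection~\ref{sec:harmonic} and of the proof of Theorem~\ref{thm:harmonic}. Recall that $\max_{i\le N}|\zeta^i|/m$ and $\max_{i\le N}\langle e,\zeta^i\rangle/m$, for a unit vector $e$, tend to one in probability. Also $\E\max_{i\le N}|\zeta^i|^2\le Cm^2$.

\begin{lemma}[Hard Selection]\label{lem:hard}
As $N\to\infty$:
\begin{enumerate}
\item Uniformly over $\xi_0$ with $\min_i|A\xi_0^i|\ge N^{1/4}$, with probability $1-o(1)$, all walkers of $\xi_2$ choose the lowest-energy walker of $\xi_1$ as their parent.
\item Uniformly over $|y|\ge N^{1/4}$, the vector $\zeta^*$ that minimizes $U(y+\zeta^i)$ over $i\le N$ satisfies $\zeta^*/m+Sy/|Sy|\to0$ in probability.
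\end{enumerate}
\end{lemma}
\usage{In Lemma~\ref{lem:far}, this reduces the population to a single trajectory.}

\begin{proof}
Let $|y|\ge N^{1/4}$, $e=Sy/|Sy|$, $\epsilon=N^{-1/8}$ and $t=3\log N$. For $|w|\le2m$ and large $N$,
\[
U(y+w-\epsilon e)\le U(y+w)-\epsilon\bigl(|Sy|-\|S\|(2m+1)\bigr)\le U(y+w)-t .
\]
The Gaussian density at $w$ is at most $\exp(2m\epsilon+\epsilon^2)=:1+\epsilon_N$ times the density at $w-\epsilon e$. Here $\epsilon_N\to0$, and $\PP(|\zeta|>2m)\le N^{-2}$.

Let $F$ be the distribution function of $U(\xi_1^1)$ given $\xi_0$. It is continuous. Averaging the preceding bounds over the parent gives
\[
F(u+t)-F(u)\le\epsilon_NF(u)+N^{-2}.
\]
The probability that the two lowest energies in $\xi_1$ differ by at most $t$ is therefore at most
\[
N(N-1)\int_0^1(1-a)^{N-2}(\epsilon_Na+N^{-2})\,da=\epsilon_N+N^{-1}.
\]
If they differ by more, all other walkers together have selection probability at most $N^{-2}$. A union bound over the $N$ choices proves part 1.

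For part 2, write $U(y+w)=U(y)+|Sy|\langle e,w\rangle+U(w)$. Then
\[
\langle e,\zeta^*\rangle\le\min_i\langle e,\zeta^i\rangle+\frac{\|S\|\max_i|\zeta^i|^2}{2|Sy|}=-(1+o(1))m
\]
in probability. Since $|\zeta^*|\le(1+o(1))m$, it follows that $|\zeta^*+me|^2=o(m^2)$ in probability.
\end{proof}

\begin{lemma}[Far-Field Drift]\label{lem:far}
Use the upper sign if $\rho(A)<1$ or $(A,S)$ is restoring, and the lower sign if $(A,S)$ is repelling. There is an integer $k_*$ with the following property. For all large $N$ and every $\xi_0$ with $\min_i|\xi_0^i|\ge N^{1/3}$, there is a random variable $\Gamma$ such that
\[
\cV_\pm(\xi_{k_*})\le\cV_\pm(\xi_0)+\Gamma,\qquad \E\Gamma\le-m,\qquad |\Gamma|\le2m+2C_1\sum_{n=1}^{k_*}\omega_n .
\]
\end{lemma}
\usage{This gives recurrence in part 1 of Theorem~\ref{thm:harmonic} and escape in part 3.}

\begin{proof}
Put $C_2=2C_1/(1-\theta)$. If $E\ne\{0\}$, compactness gives $\pm\kappa_k\ge c_*>0$ on $\mathbb S$ for some $k$. Since $A\mathbb S=\mathbb S$, the same bound holds for every multiple of $k$. We may therefore assume that $c_*k\ge4C_1+C_2+3$. If $E=\{0\}$, take $k=1$. Put $k_*=k+2$.

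We show that, uniformly in $\xi_0$, the event
\[
\Omega=\{\cV_\pm(\xi_{k_*})\le\cV_\pm(\xi_0)-2m\}
\]
has probability $1-o(1)$. We may work on the event that $\omega_n\le2m$ for all $n\le k_*$. By \eqref{eq:hull},
\begin{equation}\label{eq:stablepart}
\max_is(\xi_{k_*}^i)\le\theta\max_is(\xi_0^i)+C_2m .
\end{equation}
Let $C_3=(2C_1k_*+C_2+2)/(1-\theta)$. If $\max_is(\xi_0^i)\ge C_3m$, then \eqref{eq:hull} and \eqref{eq:stablepart} already give $\Omega$. This covers the case $E=\{0\}$.

Otherwise, all walkers up to time $k_*$ satisfy $s=O(m)$ and $r\ge cN^{1/3}$. Since $r(Ax)=r(x)$, their images under $A$ have norm at least $N^{1/4}$. Let $z_n$ be the lowest-energy walker of $\xi_n$, and apply Lemma~\ref{lem:hard} conditionally at each step. With probability $1-o(1)$, the walker $z_n$ is the parent of all of $\xi_{n+1}$ for $1\le n\le k+1$, and
\[
z_{n+1}=Az_n-m\frac{SAz_n}{|SAz_n|}+o(m),\qquad 1\le n\le k .
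\]

Let $v\in\mathbb S$ be the $E$-component of $z_1$ divided by $r(z_1)$. Then $Az_n=r(z_1)(A^nv+o(1))$. The gradient $\nabla r(x)=Mx/r(x)$ is homogeneous of degree zero and uniformly continuous near $\mathbb S$. Since $r(Az_n)=r(z_n)$,
\[
r(z_{n+1})-r(z_n)=-m\frac{\langle MA^nv,SA^nv\rangle}{|SA^nv|}+o(m).
\]
Summing gives $\pm r(z_{k+1})\le\pm r(z_1)-c_*km+o(m)$. The first and last steps each add at most $2C_1m$ to $\max_i(\pm r)$. Together with \eqref{eq:stablepart}, this gives $\Omega$.

Now set $\Gamma=-2m$ on $\Omega$ and $\Gamma=2C_1\sum_{n\le k_*}\omega_n$ off $\Omega$. The first inequality follows from \eqref{eq:hull}. By Cauchy--Schwarz, $\E\Gamma\le-2m+o(m)\le-m$.
\end{proof}

\end{document}
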